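# A sharp state-growth threshold for unique optima in infinite-horizon nonstationary deterministic dynamic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic dynamic programs with bounded costs, finite action sets and at most $g(t)$ states in period $t$, where $g$ is nondecreasing. We prove that every such program has a unique optimal cost stream at almost every discount factor if and only if $\liminf_{t\to\infty}(\ln t)(\ln g(t))/t=0$. Under this condition the exceptional discount factors have Hausdorff dimension zero. If, in addition, the actions at each state have distinct costs, then outside the exceptional set every sequence of strategies that converges in value also converges in solution. Sub-exponential state growth is not enough for these conclusions: it permits ties at almost every discount factor.

## 1 Introduction

A firm that plans over an unending future must still decide what to do today. An algorithm whose objective values approach the optimum is of limited help if its recommendation for today keeps changing. Much of infinite-horizon optimization avoids this difficulty by assuming that the optimal solution is unique. In a nonstationary problem, that is an assumption about infinitely many data that nobody has seen.

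When is uniqueness a reasonable thing to expect? The question matters for both of the usual solution approaches. In the planning horizon approach, uniqueness makes the first decisions of long finite-horizon problems settle down (Bean and Smith, 1984; Bès and Sethi, 1988). In the strategy horizon approach, it turns value convergence into solution convergence for simplex methods (Sharkey and Romeijn, 2008; Ghate et al., 2010; Ryan et al., 2018). Our starting point is Ryan and Smith (2018), who assume bounded costs and sub-exponentially many states. Their dual-ascent method converges to an optimal dual solution, but the strategies generated by their primal-dual method are only guaranteed to converge in value.

One response to ties is to intervene, by perturbing costs (Ryan and Bean, 1989) or by imposing a selection rule (Schochetman and Smith, 1991; Ryan et al., 1992). This changes the problem or the algorithm. A second response, and the closest antecedent of our work, is the argument of Bean and Smith (1984) that ties are accidents of the interest rate. Different cost streams have different analytic present-value functions. Hence, if only countably many strategies are ever optimal, ties between different streams occur at only countably many rates. However, a program with two states per period can have a continuum of strategies. Example 1 below shows that four states per period already allow uncountably many tied rates.

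In this paper we determine exactly which bounds on the number of states make ties accidental. The threshold is
$$\exp\big(\Theta(t/\ln t)\big)\quad\text{states in period }t.$$
Below it, for all bounded costs and all transition laws, different optimal cost streams coexist only on a set of discount factors of Hausdorff dimension zero. No reachability, stationarity or bound on the number of strategies is needed. When the actions at each state have distinct costs, this gives primal solution convergence at almost every discount factor, without changing any algorithm. At the threshold, ties can have positive measure. Above it, and still within sub-exponential growth, they can have full measure. To our knowledge, neither direction was known.

The threshold comes from parametric shortest paths. The positive direction combines the halving argument of Gusfield (1980) with a covering argument for analytic functions, similar to one used by Hochman (2014) for self-similar sets. The negative direction starts from the recursive networks of Carstensen (1983) and Mulmuley and Shah (2001). See Gajjar and Radhakrishnan (2019) for an account of both the halving argument and these networks. Such networks have many breakpoints, but breakpoints alone give only countably many ties. Our main work is to make two infinite networks have *exactly* equal values on a set of positive measure, although no state can store the discount factor to the accuracy required.

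Section 2 gives the model and the main theorem. Section 3 proves uniqueness and draws its algorithmic consequences. Section 4 builds networks whose shortest paths read digits of the discount factor, and Section 5 uses them to construct ties. Section 6 concludes.

## 2 Dynamic programs with a variable discount factor

A dynamic program (DP) has finite state sets $S_t$, $t=0,1,\dots$, with $S_0=\{s_0\}$. Each state $s\in S_t$ has a finite nonempty set of actions. Action $a$ costs $c_t(s,a)$ and leads to a state of $S_{t+1}$. We regard states as nodes and actions as arcs of a layered network, with parallel arcs allowed.

Let $g:\{0,1,\dots\}\to[1,\infty)$ be nondecreasing. We write $\mathcal D(g)$ for the class of DPs satisfying

(S1) $0\le c_t(s,a)\le\bar c$ for all $t,s,a$, for some $\bar c<\infty$, and

(S2) $\#S_t\le g(t)$ for all $t$.

Adding a constant to all costs does not affect optimality, so our constructions may use bounded costs of either sign.

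A *strategy* $P$ is an infinite path from $s_0$. Its *cost stream* is the sequence $(c_t(P))_{t\ge0}$ of its arc costs, and its cost at discount factor $\delta\in(0,1)$ is
$$V_P(\delta)=\sum_{t\ge0}c_t(P)\delta^t .$$
Strategies form a compact space in the product topology, and $V_P(\delta)$ is jointly continuous in $(P,\delta)$. In particular, optimal strategies exist.

**Definition 1.** The *tie set* $E$ of a DP is the set of $\delta\in(0,1)$ at which two optimal strategies have different cost streams. A DP is *separated* if different actions at the same state have different costs.

By compactness, the $\delta$ at which two optimal strategies have different period-$t$ costs form a closed subset of $(0,1)$. Thus $E$ is Borel. We use cost streams because duplicating an action creates a trivial tie at every $\delta$. In a separated DP, different strategies have different streams, so $E$ is exactly the set where the optimal strategy is not unique.

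Put
$$\kappa(g)=\liminf_{t\to\infty}\frac{\ln t\,\ln g(t)}{t}.$$

**Theorem 1** (Threshold for uniqueness)**.**

(i) If $\kappa(g)=0$, the tie set of every DP in $\mathcal D(g)$ has Hausdorff dimension zero.

(ii) If $\kappa(g)>0$, some separated DP in $\mathcal D(g)$ has a tie set of positive Lebesgue measure.

(iii) If $\kappa(g)=\infty$, some separated DP in $\mathcal D(g)$ has a tie set containing almost every $\delta\in(0,1)$.

Part (i) covers bounded and polynomial growth, and growth like $\exp(t^{0.99})$. Part (iii) covers growth like $\exp(t/\sqrt{\ln t})$, which is sub-exponential.

## 3 Uniqueness below the threshold

### 3.1 The dimension of the tie set

A path from period $i$ to period $j$ has the *cost polynomial* $\sum_{t=i}^{j-1}c_tx^t$. We first count the polynomials that belong to shortest paths. For $T\ge2$ let
$$N_T=\big(2T\,g(T)^4\big)^{\lceil\log_2T\rceil}.$$

**Lemma 1.** For $0\le i<j\le T$ there is a finite set $B_{ij}\subset(0,1)$ whose complement in $(0,1)$ has at most $N_T$ components and has the following property. For each component $I$ and all $s\in S_i$, $s'\in S_j$, all paths from $s$ to $s'$ that are shortest at some $x\in I$ have the same cost polynomial.

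*Proof.* Let $W=g(T)$. We show by induction that $(2TW^4)^k$ components suffice when $j-i\le2^k$. If $j-i=1$, take $B_{ij}=\emptyset$.

Otherwise, split the periods at an intermediate time into two ranges of length at most $2^{k-1}$, and take the union of their finite sets. This leaves at most $2(2TW^4)^{k-1}$ components. Subpaths of shortest paths are shortest. So on each component, a shortest path from $s$ to $s'$ has one of at most $W$ polynomials, one for each intermediate state.

For every pair $(s,s')$, remove the roots of all nonzero differences of these polynomials. This cuts each component into at most $1+W^4(T-1)\le TW^4$ intervals. On each interval the distinct candidates are strictly ordered. □

**Lemma 2.** Let $q$ be a real polynomial of degree at most $T$, and let $\epsilon,\eta>0$. The set $\{x:|q(x)|\le\epsilon,\ |q'(x)|\ge\eta\}$ is covered by $2T$ intervals of length $2\epsilon/\eta$.

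*Proof.* The set $\{|q'|\ge\eta\}$ has at most $2T$ components. By the mean value theorem, two points of one component at which $|q|\le\epsilon$ are at most $2\epsilon/\eta$ apart. □

**Theorem 2** (Dimension bound)**.** For every DP in $\mathcal D(g)$ and every $\beta\in(0,1)$,
$$\dim_H\big(E\cap(0,\beta]\big)\le\frac{6\,\kappa(g)}{\ln(1/\beta)}.$$

*Proof.* Assume $\kappa(g)<\infty$, and discard the countable set $\bigcup_TB_{0T}$. For each remaining $\delta\in E\cap(0,\beta]$, choose optimal strategies $P,Q$ with different streams. The function $h=V_P-V_Q$ is analytic in the unit disc, is not identically zero, and vanishes at $\delta$. Hence there are integers $k,j\ge1$ with
$$h^{(k-1)}(\delta)=0,\qquad |h^{(k)}(\delta)|\ge2/j. \tag{1}$$
It suffices to bound the dimension of the set $E_{k,j}$ of those $\delta$ for which (1) holds.

Let $h_T$ consist of the terms of $h$ of degree less than $T$. On $[0,\beta]$, the derivatives of $h-h_T$ of orders $0,\dots,k$ are bounded by $\epsilon_T=CT^k\beta^T$, where $C$ depends only on $k,\beta,\bar c$. Once $\epsilon_T\le1/j$, (1) gives
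$$|h_T^{(k-1)}(\delta)|\le\epsilon_T,\qquad |h_T^{(k)}(\delta)|\ge1/j.$$

The first $T$ arcs of an optimal strategy form a shortest path to their endpoint. By Lemma 1, there are at most $N_Tg(T)^2$ possibilities for $h_T$. By Lemma 2, $E_{k,j}$ is covered by $2TN_Tg(T)^2$ intervals of length $2j\epsilon_T=\beta^{T+o(T)}$.

Along a sequence of $T$ attaining the lower limit $\kappa(g)$, the logarithm of the number of intervals is at most $(4\kappa(g)/\ln2+o(1))T$. Since $4/\ln2<6$, the $d$-dimensional Hausdorff measure of $E_{k,j}$ vanishes for every $d>6\kappa(g)/\ln(1/\beta)$. □

Taking a sequence $\beta\uparrow1$ proves Theorem 1(i).

### 3.2 Solution convergence and forecast horizons

**Corollary 1** (Solution convergence)**.** Let $\kappa(g)=0$ and consider a separated DP in $\mathcal D(g)$. For all $\delta$ outside a set of Hausdorff dimension zero, every state has a unique optimal action. At these $\delta$, any sequence of strategies whose costs tend to the optimal value eventually agrees with the optimal strategy on each finite horizon.

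*Proof.* Shifting the argument of $g$ does not change $\kappa(g)$. Apply Theorem 1(i) to the DP started at each of the countably many states. For the second claim, every limit point of the sequence is optimal, so compactness and uniqueness give convergence. □

Value convergence of the primal iterates is the guarantee in Theorem 4 of Ryan and Smith (2018). Under the hypotheses of the corollary, that guarantee becomes pointwise convergence of the primal flows.

We can also bound how far ahead one must look. Let $J_T(a)$ be the least discounted cost of a $T$-period path with first action $a$. The least infinite-horizon cost with that first action lies between $J_T(a)$ and $J_T(a)+\bar c\delta^T/(1-\delta)$. Let $H(\delta)$ be the first $T\ge2$ at which some $a$ satisfies
$$J_T(a)+\frac{\bar c\,\delta^T}{1-\delta}<J_T(a')\quad\text{for all }a'\ne a,$$
with $H(\delta)=\infty$ if there is none. This finite test certifies that $a$ is optimal for every continuation of the data with costs in $[0,\bar c]$.

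**Theorem 3** (Exponential tail of the horizon)**.** Suppose $\ln g(t)=o(t/\ln t)$, and fix $\beta\in(0,1)$ and $\bar c\ge\Delta>0$. There are $C,\nu>0$ with the following property. For every DP in $\mathcal D(g)$ with costs in $[0,\bar c]$ and first-period costs pairwise at least $\Delta$ apart,
$$\operatorname{Leb}\{\delta\in(0,\beta]:H(\delta)>T\}\le Ce^{-\nu T}\quad\text{for all }T.$$

*Proof.* Let $\mathcal H$ be the set of power series $h$ with coefficients in $[-\bar c,\bar c]$ and $|h(0)|\ge\Delta$. It is compact under coefficientwise convergence, and each map $(h,x)\mapsto h^{(k)}(x)$ is continuous on $\mathcal H\times[0,\beta]$. No member has a zero of infinite order. Hence there are $K\ge1$ and $\eta>0$ such that
$$\max_{0\le k\le K}|h^{(k)}(x)|\ge\eta\quad\text{on }\mathcal H\times[0,\beta].$$

Define $r>0$ by $\eta r^K=\bar c\beta^T/(1-\beta)$, and take $T$ large enough that $r<1$. Suppose $\delta\le\beta$, $\delta\notin B_{1T}$ and $H(\delta)>T$. Then the two smallest values of $J_T$ differ by at most $\eta r^K$. By Lemma 1, their difference is $h(\delta)$ for one of at most $N_T(1+\bar c/\Delta)^2g(T)^2=e^{o(T)}$ polynomials $h\in\mathcal H$ of degree less than $T$.

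Since $|h(\delta)|\le\eta r^K<\eta$, there is a least $k\in\{1,\dots,K\}$ with $|h^{(k)}(\delta)|\ge\eta r^{K-k}$. For this $k$ we have $|h^{(k-1)}(\delta)|\le\eta r^{K-k+1}$. By Lemma 2, each pair $(h,k)$ accounts for measure at most $4Tr$. The total is $e^{o(T)}\beta^{T/K}$, uniformly over the DPs considered. □

## 4 Networks that read the discount factor

To reach the threshold we need shortest paths that identify digits of $\delta$ far beyond those a state can store. We first do this without discounting, using arc weights that are affine in a parameter $v$.

The recursion below is a variant of that of Carstensen (1983) and Mulmuley and Shah (2001). In the version of Gajjar and Radhakrishnan (2019), $m$ levels of recursion use weights of size $n^{O(m^2)}$. We need $n^{O(m)}$, and obtain it by making path weights depend on a small truncation error of $v$.

**Lemma 3.** Let $m\ge1$ and $n\ge\max(5,2^m)$ be integers. There is a layered network with one entry, exits $0,\dots,n-1$, $2^{m+1}$ layers of arcs and at most $n^3$ nodes per layer, whose weights are affine functions of $v$ with coefficients at most $n^{4m}$ in absolute value, such that the following holds. If $v\in[0,1)$ and
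$$\operatorname{dist}(n^iv,\mathbb Z)\ge1/n\quad\text{for }i=1,\dots,m, \tag{2}$$
then a shortest path from the entry to the set of exits ends at the $m$th base-$n$ digit of $v$. Every other such path is longer by at least $n^{-m-1}/2$.

*Proof.* Put $\lambda_i=n^{4(m-i)}$ and $\epsilon_i=\lambda_in^{-i-1}/2$, so that $\epsilon_{i-1}=n^5\epsilon_i$. We define networks $G_i(\mu)$, for real $\mu$, whose nodes in each layer are labelled by integers $j\ge0$.

The network $G_0(\mu)$ is one layer of arcs $j\to j$ of weight $-\mu jv$. For $i\ge1$, $G_i(\mu)$ consists of $G_{i-1}(\mu-\lambda_i)$, then a *link layer*, then $G_{i-1}(\lambda_i)$. The link layer has arcs $j\to j+r$, $0\le r<n$, of weight
$$n^{-i}\big(\mu jr+\lambda_i\,r(r+1)/2\big).$$

Fix $v$ satisfying (2). Let $d_i$ be its digits and let $v_i=\sum_{k\le i}d_kn^{-k}$, with $v_0=0$.

*Claim.* Suppose $|\mu|\le\lambda_i/(2n^3)$, and consider starting labels $j$ from which all reachable labels are less than $n^2$. The shortest path from $j$ through $G_i(\mu)$ ends at $j+\sigma_i$ and has weight
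$$\mu j(v_i-v)+\text{const},$$
where $\sigma_i$ and the constant do not depend on $j$. Every other path from $j$ is longer by at least $\epsilon_i$. If $i\ge1$, the shortest path uses $r=d_i$ in the middle link layer.

The claim is immediate for $i=0$. Let $i\ge1$. Both inner networks satisfy the induction hypothesis, since $2\lambda_i\le\lambda_{i-1}/(2n^3)$.

Suppose a path reaches the link layer at label $j'$, chooses $r$, and continues optimally. Up to a constant, its remaining weight is
$$n^{-i}\big(\mu j'r+\lambda_ir(r+1)/2\big)+\lambda_i(j'+r)(v_{i-1}-v).$$
Passing from $r-1$ to $r$ changes this by
$$n^{-i}\big(\mu j'+\lambda_i(r-d_i-\phi)\big),$$
where $\phi\in[1/n,1-1/n]$ is the fractional part of $n^iv$. Since $|\mu j'|\le\lambda_i/(2n)$, the change is at most $-\epsilon_i$ for $r\le d_i$ and at least $\epsilon_i$ for $r>d_i$. So the best continuation from $j'$ uses $r=d_i$, and every other continuation loses at least $\epsilon_i$.

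The weight of the best continuation is affine in $j'$, with slope
$$\mu d_in^{-i}+\lambda_i(v_{i-1}-v). \tag{3}$$
This slope is at most $2\lambda_in^{1-i}=4n^2\epsilon_i$ in absolute value. A deviation in the first inner network therefore saves at most $4n^4\epsilon_i$ later, while it costs at least $n^5\epsilon_i$. Its net loss is at least $\epsilon_i$.

Thus the shortest path has $j'=j+\sigma_{i-1}$, and $\sigma_i=2\sigma_{i-1}+d_i$. Adding (3) to the slope $(\mu-\lambda_i)(v_{i-1}-v)$ of the first inner network gives $\mu(v_i-v)$. This proves the claim.

Now take the part of $G_m(0)$ reachable from label $0$. It has $2^{m+1}-1$ layers, of which $2^m-1$ are link layers, so all labels are less than $n^2$. Record in each node after the middle link layer the value of $r$ chosen there, and add a last layer of zero-weight arcs to exit $r$. The bounds on the nodes and weights follow from the construction. □

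In a DP, an arc in period $t$ can only contribute a constant times $\delta^t$. We now simulate affine weights by such arcs.

A *module* is a finite layered network with constant arc costs and a single entry. Its paths are discounted from its first layer. A *chain carrying* a polynomial $q$ is a path with no intermediate choices whose successive costs are the coefficients of $q$. If the chain starts in layer $\sigma$, it contributes $\delta^\sigma q(\delta)$. We write $\|q\|$ for the sum of the absolute values of the coefficients of $q$.

Fix $\alpha\in(0,1)$ and put $u(x)=(x-\alpha)/(1-\alpha)$.

**Lemma 4** (Readers)**.** There is $\ell_0=\ell_0(\alpha)$ with the following property. Let $p\ge\ell\ge\ell_0$ be integers, let $m=\lceil p/\ell\rceil$, and suppose $4^m\le\ell$. Then there is a separated module with exits $0,\dots,2^\ell-1$, costs in $[-1,1]$, $O(m2^m)$ layers and at most $2^{5\ell}$ nodes per layer, such that the following holds. For all $\delta\in[\alpha,1)$ outside a set of measure at most $2m2^{-\ell}$, the cheapest path to the *correct exit*
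$$\lfloor2^pu(\delta)\rfloor\bmod 2^\ell$$
is cheaper by at least $2^{-15p}$ than every path to another exit.

*Proof.* Let $n=2^\ell$ and $v(x)=2^{p-m\ell}u(x)$. The correct exit is the $m$th base-$n$ digit of $v(\delta)$. For $1\le i\le m$, $n^iv$ is a positive integer multiple of $u$. Hence (2) fails on a set of $\delta$ of measure at most $2m/n$. Consider $\delta$ outside this set.

The module first chooses a point $z$ of the grid $\{\alpha+(1-\alpha)j/n:0\le j<n\}$, through a chain of length three carrying $(x-z)^2/2$. Each $z$ leads to its own copy of the network of Lemma 3. In that copy, replace every arc by a chain of length $6m+2$. If the arc has weight $\omega(v)$ and its chain starts in layer $\sigma$ of the module, the chain carries
$$\xi\,\omega(v(x))\,q_{\sigma,z}(x),\qquad \xi=n^{-4m-3},$$
where $q_{\sigma,z}$ is the Taylor polynomial of $x^{-\sigma}$ at $z$ of degree $6m$. Finally, identify exits with the same label.

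There are at most $n^5$ nodes per layer and $O(m2^m)=o(\ell)$ layers. Here and below, $o(\cdot)$ refers to $\ell\to\infty$ and is uniform in the admissible $m$.

By Cauchy's estimate on the disc of radius $\alpha/2$ about $z$, the $i$th Taylor coefficient of $x^{-\sigma}$ is at most $(2/\alpha)^{\sigma+i}$ in absolute value. Since $\sigma+m=o(\ell)$,
$$\|q_{\sigma,z}\|\le n^{o(1)},\qquad |\delta^\sigma q_{\sigma,z}(\delta)-1|\le n^{-6m-1+o(1)}\ \text{ if }|\delta-z|\le2/n.$$
The first bound shows that the absolute costs along any path through a copy sum to at most $n^{-3+o(1)}$.

Some grid point is within $1/n$ of $\delta$. Compared with a path through that point to the correct exit, any path with $|\delta-z|>2/n$ loses at least $\tfrac32n^{-2}-n^{-3+o(1)}\ge n^{-2}$.

If $|\delta-z|\le2/n$, the cost of a path through the copy equals $\xi$ times its weight in Lemma 3, up to an error of $\xi n^{-2m-1+o(1)}\le\xi n^{-m-1}/8$. In such a copy, an incorrect exit therefore loses at least $\xi n^{-m-1}/4=n^{-5m-4}/4$.

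A sufficiently small perturbation of the costs makes the module separated, keeps the costs in $[-1,1]$, and leaves a margin of $n^{-5m-5}$. Since $(m+1)\ell\le p+2\ell\le3p$, this margin is at least $2^{-15p}$. □

## 5 Ties at the threshold

**Theorem 4** (Ties on a set of nearly full measure)**.** There is an absolute constant $C_0$ with the following property. For all $\alpha,\eta\in(0,1)$ there is a separated DP with costs in $[0,2]$ and two first actions such that

(i) $\ln\#S_t\le C_0\ln(1/\alpha)\,t/\ln t$ for all large $t$, and

(ii) both first actions are optimal for all $\delta\in[\alpha,1)$ outside a set of measure at most $\eta$.

The first action will select one of two branches, which never meet again. Both run the same readers. On the *paying* branch there are also payments, of either sign, that depend on the exits taken from the readers. On the *free* branch there are none. We arrange that the payments along correct exits have present value exactly zero, and that an incorrect exit never saves enough in payments to be worthwhile. We make no attempt to optimize constants.

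### 5.1 The schedule

Divide the binary digits of $u(\delta)$ into blocks. Block $b\ge1$ consists of digits $p_b+1,\dots,p_{b+1}$ and has length $\ell_b=p_{b+1}-p_b$. Here $p_1=0$, $p_2$ is a large integer, and
$$\ell_b=\lceil150\,p_b/\ln p_b\rceil\quad(b\ge2).$$
Take $p_2$ large enough that $\ell_b\le p_b$ for all $b\ge2$. Then $p_{b+1}\le2p_b$ and $p_{b+1}/p_b\to1$. Also $\ln^2p_{b+1}\ge\ln^2p_b+2$, so $b\le\ln^2p_b$ for $b\ge2$.

Let $\rho_b=2^{-p_b}$. The possible values of block $b$ form the set
$$Y_b=\{r\rho_{b+1}:0\le r<2^{\ell_b}\}\subset[0,\rho_b-\rho_{b+1}].$$
Write $y^*_b\in Y_b$ for the true values, so that $u(\delta)=\sum_by_b^*$.

For $b\ge2$, the *reader of block $b$* is the module of Lemma 4 with $p=p_{b+1}$ and $\ell=\ell_b$. Its parameter $m=m_b$ is at most $2+(\ln p_b)/150$, so the lemma applies when $p_2$ is large. We identify its exits with $Y_b$. Its correct exit is $y_b^*$, and its margin is at least $\rho_b^{30}$.

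There will be one payment for each finite set $U$ of blocks. Put $[k]=\{1,\dots,k\}$ and $w(U)=\sum_{b\in U}p_b$, and define
$$\mathcal U_1=\{\emptyset\},\qquad \mathcal U_k=\{U\subseteq[k]:w(U)\le70p_k\}\quad(k\ge2).$$
These families increase, are closed under taking subsets, and exhaust the finite sets. Let $k(U)$ be the least $k$ with $U\in\mathcal U_k$.

The payment for $U$ is $\theta Q_U(x;y)$, where $Q_U$ is a polynomial in $x$ of degree less than $D=60$ that depends only on $(y_b)_{b\in U}$. We choose $Q_U$ and the scale $\theta>0$ later. They do not affect the schedule.

In the first $D$ periods, the paying branch is a chain carrying $\theta Q_\emptyset$, where $Q_\emptyset=(x-\alpha)^D$. The free branch has zero costs in these periods. The remaining time is divided into *slots* $k=2,3,\dots$, and $U\ne\emptyset$ is paid in slot $k(U)$.

In slot $k$, let $h=h(k)$ be the last block with $p_h<\ell_k$. Then $1\le h<k$ and
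$$\ell_k\le p_{h+1}\le\max(p_2,2\ell_k).$$
Call blocks $1,\dots,h$ *coarse*. The *coarse reader* is the module of Lemma 4 with $p=\ell=p_{h+1}$. It reads all coarse blocks at once. Let
$$\mathcal R_k=\{R\subseteq\{h+1,\dots,k\}:w(R)\le70p_k\},\qquad \gamma=\frac1{20\log_2(1/\alpha)}.$$

**Procedure 1** (Slot $k$)**.** Run the coarse reader and store its exit as $y_1,\dots,y_h$. Perform Visit$(\emptyset)$, and erase the stored values. If fewer than $\lceil\gamma\ell_k\rceil$ periods have been used, add forced zero-cost moves to reach that length.

For $R\in\mathcal R_k$, Visit$(R)$ consists of two steps.

(i) Traverse a chain of length $D$. On the free branch it carries $0$. On the paying branch it carries $\theta\sum Q_U(x;y)$, summed over all $U$ with $k(U)=k$ and $U\setminus[h]=R$, where $y$ denotes the stored values.

(ii) Take in increasing order each $b$ that is smaller than every element of $R$ and satisfies $R\cup\{b\}\in\mathcal R_k$. Run the reader of block $b$, store its exit as $y_b$, perform Visit$(R\cup\{b\})$, and erase $y_b$.

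The instruction executed in a given period does not depend on any decision. A state therefore consists only of the branch, the stored values, and the current node of the running reader, if there is one. Storing and erasing are part of the transitions and take no time. A reader's costs do not depend on the branch or the stored values.

Let $t_U$ be the period in which the chain paying $U$ starts, with $t_\emptyset=0$.

**Lemma 5.** The periods $t$ of slot $k$ satisfy $t=(\gamma+o(1))p_k$. The state sets satisfy Theorem 4(i). If $U'\subseteq U$, then $t_{U'}\le t_U$.

*Proof.* For $h<b\le k$ we have $p_b\ge\ell_k$, and so $p_{b+1}-p_b\ge150\ell_k/\ln p_k$. Summing a geometric series gives
$$\sum_{b=h+1}^ke^{-p_b/\ell_k}\le1+\frac{\ln p_k}{150}.$$
Consequently
$$\#\mathcal R_k\le e^{70p_k/\ell_k}\prod_{b=h+1}^k\big(1+e^{-p_b/\ell_k}\big)\le e\,p_k^{71/150}.$$
Each member of $\mathcal R_k$ accounts for one reader and one chain, together of length $O(p_k^{1/150})$. The unpadded slot thus has length $O(p_k^{72/150})=o(\ell_k)$. For large $k$ its padded length is $\lceil\gamma\ell_k\rceil$. Summing over slots proves the first claim.

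At any time the stored blocks are at most the coarse blocks and those of one $R\in\mathcal R_k$. For $b\in R$ we have $\ln p_b\ge\ln\ell_k\sim\ln p_k$. Hence
$$\sum_{b\in R}\ell_b\le(150+o(1))\frac{w(R)}{\ln p_k}\le(70+o(1))\ell_k .$$
For large $k$, the coarse blocks take at most $2\ell_k$ bits and the node of a reader takes at most $10\ell_k$ bits. So $\log_2\#S_t\le(82+o(1))\ell_k$. Since $\ell_k\sim150t/(\gamma\ln t)$, Theorem 4(i) holds with $C_0=3\cdot10^5$.

Finally, $U'\subseteq U$ implies $k(U')\le k(U)$. Within a slot, the sets $R$ are visited in increasing order of $\sum_{b\in R}2^b$, so a subset is never visited after a superset. □

By the choice of $\gamma$,
$$\alpha^t=\rho_k^{\,0.05+o(1)}\quad\text{for }t\text{ in slot }k. \tag{4}$$

### 5.2 The payments

For $y\in\prod_bY_b$ and a finite set $U$, put
$$\delta_U(y)=\alpha+(1-\alpha)\sum_{b\in U}y_b\in[\alpha,1],\qquad f_U(x;y)=x^{t_U}Q_U(x;y).$$
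For $U\ne\emptyset$, define $Q_U$ recursively as the Taylor polynomial of degree $D-1$, at $x=\delta_U(y)$, of
$$-\sum_{U'\subsetneq U}x^{t_{U'}-t_U}Q_{U'}(x;y). \tag{5}$$
Then $Q_U$ depends only on $(y_b)_{b\in U}$. For every finite $U$, including the empty set,
$$\sum_{U'\subseteq U}f_{U'}(x;y)\ \text{ vanishes to order at least }D\text{ at }x=\delta_U(y). \tag{6}$$

The next lemma shows that a payment involving many blocks is very small. The payments behave like the terms of an anchored decomposition of a multivariate function (see Kuo et al., 2010), except that each term falls due at its own time.

**Lemma 6.** There is $C_1=C_1(\alpha)$ such that, whenever $\#U=j\ge1$,
$$\|Q_U(\cdot\,;y)\|\le\alpha^{-2t_U}(C_1j^2)^j\prod_{b\in U}y_b .$$

*Proof.* Let $r=(\alpha-\alpha^2)/2$. Allow each $y_b$, $b\in U$, to be any complex number within $r/j$ of $[0,\rho_b-\rho_{b+1}]$, and call the resulting set $\Omega$. For $R\subseteq U$ and $y\in\Omega$, the point $\delta_R(y)$ is within $r$ of $[\alpha,1]$. On the disc of radius $r$ about this point we have $\alpha^2\le|x|\le2$. The recursion therefore defines polynomials $Q_R$ whose coefficients are holomorphic near $\Omega$.

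Put $M_R=\alpha^{2t_R}\sup_\Omega\|Q_R\|$. By Lemma 5, the exponents in (5) are nonpositive. So on the disc about $\delta_R(y)$, for $R'\subsetneq R$,
$$|x^{t_{R'}-t_R}Q_{R'}(x;y)|\le2^D\alpha^{-2t_R}M_{R'}.$$
Cauchy's estimate now gives $M_R\le C\sum_{R'\subsetneq R}M_{R'}$ for $R\ne\emptyset$, with $C=C(\alpha)\ge1$. There are at most $j^j$ strictly increasing chains of sets from $\emptyset$ to $U$, each with at most $j$ steps. Since $M_\emptyset\le2^D$, we obtain $M_U\le2^D(Cj)^j$.

Next, $Q_U=0$ whenever $y_b=0$ for some $b\in U$. Indeed, by induction the terms of (5) with $b\in U'$ vanish. The remaining terms have a sum that vanishes to order $D$ at $\delta_{U\setminus\{b\}}(y)=\delta_U(y)$, by (6).

It follows that $Q_U$ is the integral, over $\prod_{b\in U}[0,y_b]$, of its mixed derivative taken once in each variable $y_b$. By Cauchy's estimate on polydiscs of radius $r/j$, that derivative has norm at most $(j/r)^j\alpha^{-2t_U}M_U$. □

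From here on, $C$ denotes constants that may depend on $\alpha$ and $p_2$, but not on $k$, $y$, $\delta$ or $\theta$. Define the cumulative payment and the payment in slot $k$ by
$$\Phi_k=\sum_{U\in\mathcal U_k}f_U,\qquad \Pi_k=\Phi_k-\Phi_{k-1}.$$

**Lemma 7.** For all $k\ge2$, $x\in[0,1]$ and $y\in\prod_bY_b$,
$$\sum_{U:\,k(U)=k}\ \max_{y'}\|Q_U(\cdot\,;y')\|\le C\rho_k^{0.8}, \tag{7}$$
$$|\Phi_k(x;y)|\le C\big(|x-\delta_{[k]}(y)|^{60}+\rho_k^{69}\big), \tag{8}$$
$$|\Pi_k(x;y)|\le C\rho_k^{0.4}\big(|x-\delta_{[k]}(y)|+\rho_k\big)^{30}. \tag{9}$$

*Proof.* If $k(U)=k$, then $\#U\le k\le\ln^2p_k$. Lemma 6 and (4) give
$$\|Q_U\|\le C\,2^{-w(U)}\rho_{k}^{-0.15}. \tag{10}$$
For $k\ge3$, such a set either contains $k$ or has $w(U)>70p_{k-1}$. In both cases $w(U)\ge p_k$. There are at most $2^k=\rho_k^{-o(1)}$ such sets, which proves (7). The case $k=2$ is absorbed in $C$.

Let $\Psi_k=\sum_{U\subseteq[k]}f_U$. Its $D$th derivative on $[0,1]$ is bounded by $\sum_U(t_U+D)^D\|Q_U\|$, summed over all finite $U$. By (7) and Lemma 5, this is at most a constant. Taylor's theorem and (6) give
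$$|\Psi_k(x;y)|\le C|x-\delta_{[k]}(y)|^{60}.$$

A set $U\subseteq[k]$ outside $\mathcal U_k$ has $k'=k(U)>k$ and $w(U)>70p_{k'-1}$. By (10) and $p_{k'}\le2p_{k'-1}$, it satisfies $\|Q_U\|\le C\rho_{k'-1}^{69.7}\le C\rho_k^{69.7}$. Summing over at most $2^k$ sets gives $|\Psi_k-\Phi_k|\le C\rho_k^{69}$, and hence (8).

For $k\ge3$, apply (8) to $k$ and $k-1$. We have $|\delta_{[k]}-\delta_{[k-1]}|\le\rho_k$, and $\rho_{k-1}^{69}\le C\rho_k^{60}$ because $p_{k-1}/p_k\to1$. Thus
$$|\Pi_k(x;y)|\le C\big(|x-\delta_{[k]}(y)|+\rho_k\big)^{60}.$$
Enlarging $C$ covers $k=2$. Also $|\Pi_k|\le C\rho_k^{0.8}$ by (7). The geometric mean of these two bounds is (9). □

### 5.3 Both branches are optimal

Call $\delta\in[\alpha,1)$ *good* if it avoids the exceptional sets of all the readers. Repeated uses of a reader share one exceptional set. Counting one reader for each block and one coarse reader for each slot, the set of $\delta\in[\alpha,1)$ that are not good has measure at most
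$$\sum_{b\ge2}(2m_b+2)2^{-\ell_b}.$$
The $p_b$, $b\ge2$, are distinct integers at least $p_2$, so this sum tends to zero as $p_2\to\infty$. Fix $p_2$ so that it is at most $\eta$.

At a good $\delta$, call a route *truthful* if it takes a cheapest path to the correct exit in every reader it traverses.

**Lemma 8.** For all sufficiently small $\theta>0$ the following holds. At every good $\delta$, a truthful strategy is optimal within the paying branch.

*Proof.* Each branch has a single state between consecutive slots, so it suffices to treat one slot $k$.

We first bound the payments that an incorrect exit can influence. Let $R\in\mathcal R_k$ be nonempty and let $b=\min R$. Suppose that the stored coarse values are correct, that the stored values on $R$ are arbitrary, and that Visit$(R)$ is traversed truthfully. Let $y$ equal $y^*$ on $[b-1]$, the stored values on $R$, and zero elsewhere. The discounted payments during the visit total $\theta\Gamma_R$, where
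$$\Gamma_R=\sum_{U:\ k(U)=k,\ U\setminus[b-1]=R}f_U(\delta;y).$$

For $R'\subseteq R$, let $y^{R'}$ agree with $y$ on $[b-1]\cup R'$ and be zero elsewhere. By Lemma 6, $f_U(\delta;y^{R'})$ equals $f_U(\delta;y)$ if $U\subseteq[b-1]\cup R'$, and is zero otherwise. Inclusion–exclusion gives
$$\Gamma_R=\sum_{R'\subseteq R}(-1)^{\#(R\setminus R')}\,\Pi_k(\delta;y^{R'}).$$
Each $y^{R'}$ has the correct first $b-1$ blocks, so $|\delta-\delta_{[k]}(y^{R'})|\le\rho_b$. By (9),
$$|\Gamma_R|\le C2^k\rho_k^{0.4}\rho_b^{30}\le C_2\,\rho_k^{0.3}\rho_b^{30} \tag{11}$$
for a constant $C_2$, which we take to be valid in (7) as well.

By (4) and $p_{h+1}=o(p_k)$, every sufficiently small $\theta$ satisfies
$$2\theta C_2\rho_k^{0.3}<\alpha^t,\qquad 2\theta C_2\rho_k^{0.8}<\alpha^t\,2^{-15p_{h+1}} \tag{12}$$
for all $k\ge2$ and all $t$ in slot $k$. This choice does not depend on $\delta$.

We claim that if the stored coarse values are correct, then a truthful route through Visit$(R)$ is cheapest, whatever values are stored on $R$. We use induction from the innermost visits outward.

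Step (i) of the visit is forced. Each iteration of step (ii) restores the stored values with which it began, so the iterations can be optimized separately. Consider the iteration for block $b$, starting in period $t$. Whichever exit $y_b$ is taken, the induction hypothesis says that a truthful route through Visit$(R\cup\{b\})$ is cheapest. The reader costs on that route do not depend on $y_b$. By (11), its payments vary with $y_b$ by at most $2\theta C_2\rho_k^{0.3}\rho_b^{30}$. An incorrect exit costs an additional $\delta^t\rho_b^{30}\ge\alpha^t\rho_b^{30}$ or more in the reader itself. By (12), the correct exit is better. This proves the claim.

It remains to consider a route that takes an incorrect exit from the coarse reader, which starts in some period $t$. It loses at least $\alpha^t2^{-15p_{h+1}}$ there. Compared with a truthful route, it saves nothing in the other readers. By (7), it saves at most $2\theta C_2\rho_k^{0.8}$ in payments. By (12), it is more expensive. □

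*Proof of Theorem 4.* Choose $\theta$ as in Lemma 8, and small enough that all costs lie in $[-1,1]$. This is possible by (7). Choices occur only inside readers and at time zero, where the two costs are $\theta\alpha^{60}$ and $0$. So the DP is separated. Lemma 5 gives (i).

Let $\delta$ be good. A truthful strategy is optimal within the free branch by Lemma 4, and within the paying branch by Lemma 8. The two strategies incur the same reader costs. The difference of their values is therefore
$$\theta\lim_{k\to\infty}\Phi_k(\delta;y^*),$$
which is zero by (8), since $\delta_{[k]}(y^*)\to\delta$. This proves (ii). Adding $1$ to every cost puts the costs in $[0,2]$. □

**Remark 1.** At a good $\delta$, no finite forecast identifies an optimal first action. Given $T$, add $1$ to all costs of one branch in a single period after $T$. The other first action becomes the only optimal one. Hence no rule that reads finitely many periods of this DP can be correct for all continuations with costs in $[0,3]$. ◁

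*Proof of Theorem 1(ii) and (iii).* Suppose $\kappa(g)>0$. Choose $\alpha$ with $C_0\ln(1/\alpha)<\kappa(g)$, and choose $\eta<1-\alpha$. The DP of Theorem 4 satisfies $\#S_t\le g(t)$ for all large $t$. Since $g$ is nondecreasing and tends to infinity, delaying this DP by sufficiently many forced zero-cost periods puts it in $\mathcal D(g)$. A delay does not change the tie set. This proves (ii).

Suppose $\kappa(g)=\infty$. For $i\ge1$, the function $g_i=g^{2^{-i}}$ also has $\kappa(g_i)=\infty$. The preceding argument, with $\alpha=\eta=1/(i+2)$, gives a separated DP in $\mathcal D(g_i)$ with costs in $[0,2]$ whose tie set $E_i$ has measure at least $1-2/(i+2)$. We may assume that it is delayed by at least $i$ periods.

Run all these DPs simultaneously, with tuples as states and actions, and with cost $\sum_i\omega_ic^{(i)}$ for weights $\omega_i\in(0,2^{-i})$. In each period only finitely many components have started, and the number of states is at most $\prod_ig_i(t)=g(t)$. The product is separated provided that the weights avoid countably many nontrivial linear equations, each in finitely many variables. Independent uniform weights do so with probability one.

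A strategy of the product is optimal exactly when all its components are. Changing the cost stream of one component changes that of the product. So the tie set contains $\bigcup_iE_i$, which has full measure. □

## 6 Conclusion

For deterministic DPs with bounded costs, a nondecreasing bound $g$ on the number of states guarantees a unique optimal cost stream at almost every discount factor exactly when $\kappa(g)=0$. For separated programs in this range, the uniqueness assumption behind solution convergence holds outside a set of dimension zero. The next example shows that this exceptional set need not be countable, even with a bounded number of states.

**Example 1.** We construct a DP with at most four states per period and an uncountable tie set. The first action selects one of two disjoint branches, which begin with chains of length four carrying $(x-\tfrac12)^3$ and $0$. Each branch continues with a series of binary choices, whose two alternatives rejoin before the next choice.

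We maintain a finite set $Z$, initially $\{\tfrac12\}$, with the following property. At each $z\in Z$, all binary choices added so far are strict, and the optimal cost polynomial of the first branch minus that of the second vanishes to order at least three at $z$.

Pick $z\in Z$, let $h$ be this difference, and let $T$ be the current horizon. For small $s>0$ put $z'=z+s$. The choices made at $z$ remain strictly optimal at $z'$. Let
$$P(x)=(x-z')^2-s^2/2,$$
and let $Q$ be the quadratic Taylor polynomial of $-h(x)/x^T$ at $z'$. Then $\|Q\|=O(s)$, while $Q(z)$ and $Q(z')$ are $O(s^3)$.

Append to each branch a choice between two chains of length three. One carries $0$. The other carries $P+Q$ on the first branch and $P$ on the second. Since $P(z)=s^2/2=-P(z')$, for small $s$ both branches strictly prefer the zero chain at every point of $Z$, and the other chain at $z'$. The new difference at $z'$ is $h+x^TQ$, which vanishes there to order at least three. We may therefore add $z'$ to $Z$. All costs stay in $[-3,3]$.

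Repeat, picking each point infinitely often and taking $s\le2^{-i-2}$ at step $i\ge1$. The resulting subset of $[\tfrac12,\tfrac34]$ has no isolated points, so its closure is uncountable. The optimal values of the two branches agree on this set and, by continuity, on its closure. Their first-period costs differ, so the closure lies in the tie set. ◁

Two questions remain open here. When $0<\kappa(g)<\infty$, Theorem 2 shows that ties have measure zero for $\delta<e^{-6\kappa(g)}$, while Theorem 4 gives ties of positive measure in any prescribed interval above $e^{-\kappa(g)/C_0}$. We have not located the transition between these values. We also do not know whether sub-exponential state growth allows the first decision to be tied at every point of an interval.
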